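\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rin}{\mathcal{R}^{\rm in}}

\begin{document}

\title{A Short Derivation of the Capacity and Stability Regions of Two-User Layered Packet Erasure Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the two-user Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF), any number of layers, and i.i.d.\ channel states known to both receivers. Li, Tuninetti, Devroye and Seferoglu found a region that is an inner bound to both its \emph{capacity region} and its \emph{stability region}. Their proof combines random linear coding over a large field, concentration bounds for a sequence of sub-phases, and a Lyapunov analysis over epochs. We give a short proof that needs only the law of large numbers. One time-invariant protocol, which adds at most two packets at a time, serves both problems over any finite alphabet. It keeps two queues per user, and each queue is bounded by a reflected random walk with negative drift. For stability, arrivals are i.i.d.\ with finite mean and, as in the original work, identifying the packets in a transmission costs no rate. The same argument reaches the whole outer bound, so under these assumptions the two regions coincide for every two-user LPE-BC.
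\end{abstract}

\section{Introduction}
\label{sec:intro}

Erasure broadcast channels describe a downlink on which packets are either lost or received intact. Feedback is valuable on them because a packet that reaches the wrong user can later be cancelled by that user from a coded transmission. In the Layered Packet Erasure Broadcast Channel (LPE-BC) of Tse and Yates~\cite{TY}, a model for Gaussian fading at high SNR, each input is an ordered list of packets and each user receives an initial segment of random length.

The main result of Li, Tuninetti, Devroye and Seferoglu~\cite[Theorems~2 and~3]{LTDS} is an explicit region for the two-user LPE-BC with Channel Output Feedback (COF) that is achievable both with backlogged traffic and with random arrivals. Its proof occupies Appendices~A--D of~\cite{LTDS}. The purpose of this paper is to prove it more simply.

\subsection{Past Work}

{\bf Capacity results}.
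Georgiadis and Tassiulas~\cite{GT} solved the two-user, single-layer problem by coding together packets that had been overheard by the wrong users. Coding across parallel subchannels appears in~\cite{Geng}, and the layered protocol analyzed in~\cite{LTDS} was introduced in~\cite{LTD}. Wang and Han~\cite{WH} determined the feedback capacity of two-receiver erasure channels with multiple inputs through a linear program over coding types. Layers can be regarded as such inputs, so we claim no novelty for the capacity formula below. Heindlmaier and Saeedi Bidokhti~\cite{HS} treated a single-input channel with a Markov state. Their region has the form~\eqref{eq:R}, with states in place of layers, and they achieve it by choosing coding actions at random and solving a max-flow problem on a network of queues. We borrow their parametrization, their use of random actions, and the final clean-up period of~\cite[Remark~1]{HS}.

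{\bf Stability results}.
Sagduyu \emph{et al.}~\cite{SGTE} handled one layer by running a block code in successive epochs, and~\cite{LTDS} follows that method. For a single-input channel of varying quality, Kuo and Wang~\cite{KW} obtained an optimal policy with seven coding operations and five queues, scheduled as a stochastic processing network. We use their \emph{premixing} operation, which has its origin in~\cite{WH}: two new packets are added, and one of them is later sent to both users. Serving two users who want the same packets at full rate is also a known use of feedback~\cite{DFT,SSM}. Our queueing arguments are the classical ones of Lindley~\cite{Lindley} and Loynes~\cite{Loynes}.

\subsection{Contributions}

All statements refer to the model of Section~\ref{sec:model}: states are i.i.d.\ and known to the receivers, arrivals are i.i.d.\ with finite mean, and packet identification is free.

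\begin{enumerate}
\item {\bf We give one short proof of both inner bounds of~\cite{LTDS}, for two users and any number of layers.}
The simplification comes from the bookkeeping. A packet needed by both users is entered in the retransmission queues of both, and is served first. Each user then drains its own retransmission queue as if the other user were absent, and the four queue lengths obey an explicit monotone recursion. No phases, epochs, rank estimates, Lyapunov functions or flow problems are needed.

\item {\bf The same proof achieves the two-user outer bound, over every finite alphabet.}
The region of~\cite{LTDS} is the special case in which premixing is never used. Allowing it shows that the capacity and stability regions are equal for every state distribution, which~\cite{LTDS} proves for certain two-layer channels.

\item {\bf We also derive the other two theorems of~\cite{LTDS} directly.}
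These are the outer bound and the sufficient conditions for the smaller region to meet it. Neither is used to prove the inner bounds.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:cap} treats capacity and Section~\ref{sec:stab} treats stability. Section~\ref{sec:opt} compares the resulting region with those of~\cite{LTDS}, Section~\ref{sec:num} gives two examples, and Section~\ref{sec:concl} concludes. The complete proof of the main result of~\cite{LTDS} consists of Section~\ref{sec:inner}, Section~\ref{sec:stab} and the substitution in Lemma~\ref{lem:old}. The Appendices contain only the two supplementary proofs.

\section{System Model and Definitions}
\label{sec:model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $[z]^+=\max(z,0)$ and $Z^n=(Z_1,\dots,Z_n)$. The users are $u\in[2]$, and $\bar u$ is the user other than $u$. Sums over $q$ run over the layers $[\Qsf]$. The slot index $t$ is dropped when only one slot is involved.

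\subsection{LPE-BC Model}

A packet takes values in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$, which we identify with the integers modulo $|\mathcal X|$. In slot $t$ the transmitter sends $(X_{1,t},\dots,X_{\Qsf,t})\in\mathcal X^{\Qsf}$, and the output $Y_{u,t}$ of user $u$ consists of the first $N_{u,t}$ entries. The states $\mathbf N_t=(N_{1,t},N_{2,t})\in\{0,\dots,\Qsf\}^2$ are i.i.d.\ over time, with an arbitrary joint law. All terminals know $\mathbf N_t$ at the end of slot $t$. Put
\[
M=\max(N_1,N_2),\qquad p_{u,q}=\Pr[N_u\ge q],\qquad p_q=\Pr[M\ge q].
\]

\subsection{Definitions in Information Theory: Capacity Region}

A pair $(R_1,R_2)$ is achievable if independent uniform messages of $\lceil nR_1\rceil$ and $\lceil nR_2\rceil$ packets can be conveyed to the respective users in $n$ slots, with error probability tending to zero as $n\to\infty$. The capacity region $\mathcal C$ is the closed convex hull of the achievable pairs.

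\subsection{Definitions in Queueing Theory: Stability Region}

The system starts empty, and $A_{u,t}$ packets for user $u$ arrive at the start of slot $t$. The pairs $(A_{1,t},A_{2,t})$ are i.i.d.\ with finite mean $(\lambda_1,\lambda_2)$, and packet contents are i.i.d.\ uniform. Arrival counts, contents, states and the random numbers used by the protocol are mutually independent. A packet is \emph{delivered} once its user has decoded it without error. Let $B_{u,t}$ count the packets of user $u$ that have arrived but are undelivered at the end of slot $t$. The system is \emph{stable} if $(B_{1,t},B_{2,t})$ converges in distribution to a finite random vector. The stability region $\mathcal S$ is the closed convex hull of the arrival rates for which some protocol is stable.

As in~\cite[Sections~III-B and~IV]{LTDS}, the users know at no cost which packets were combined in a transmission. Formally, we let them see the arrival counts and the protocol's random numbers. Our decoders use this only to identify the packets, at most two, in each received symbol. The capacity result does not need this convention.

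\section{Capacity Region}
\label{sec:cap}

Let $\Rc$ be the set of pairs $(R_1,R_2)$ for which there are numbers $x_{u,q}\in[0,1]$ with
\begin{equation}
R_u=\sum_q p_q\,x_{u,q}\ \le\ \sum_q p_{u,q}\,(1-x_{\bar u,q}),\qquad u\in[2].
\label{eq:R}
\end{equation}
One should think of $x_{u,q}$ as the fraction of slots in which layer $q$ carries a new packet of user $u$.

\subsection{Outer Bound}

For this statement only we allow $\Ksf$ users, with the same definitions. The bound for $\mathcal C$ is~\cite[Theorem~1]{LTDS}.

\begin{theorem}[Outer bound]
\label{thm:outer}
Number the users in any order. Every point $R$ of $\mathcal C$ or of $\mathcal S$ satisfies
\begin{equation}
\sum_{k\in[\Ksf]}\omega_kR_k\le\sum_q\max_{k\in[\Ksf]}\ \omega_k\Pr[\max(N_1,\dots,N_k)\ge q]
\quad\text{for all }\omega\in\mathbb R_+^{\Ksf}.
\label{eq:outer}
\end{equation}
For $\Ksf=2$, the nonnegative pairs that satisfy~\eqref{eq:outer} for both orders form exactly the set $\Rc$.
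\end{theorem}

A direct proof is given in Appendix~\ref{app:outer}.

\subsection{Inner Bound}
\label{sec:inner}

Fix $(R_1,R_2)\in\Rc$, numbers $x_{u,q}$ as in~\eqref{eq:R}, and $\alpha\in(0,1)$. The target rates are $\alpha R_1$ and $\alpha R_2$. Choose $\theta\in(0,1)$ with $\theta^2>\alpha$.

\paragraph*{Description of the Protocol}
The transmitter keeps two queues for user $u$. The \emph{fresh queue} $F_u$ lists the packets of user $u$ that have not yet appeared in a symbol received by anyone; arrivals join it. The \emph{repair queue} $G_u$, initially empty, is a set of packets called \emph{keys}. A key may be a packet of either user, and may lie in both repair queues. Packets are distinguished by their indices, not by their contents.

To \emph{place} a list on a set of layers means to put its $j$-th entry on the $j$-th smallest layer of the set, until the list or the set runs out. Every slot consists of three steps.

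\begin{enumerate}
\item {\bf Label}. Give each layer a random label $L_q\subseteq[2]$ by including $u$ with probability $\theta x_{u,q}$, independently of everything else.

\item {\bf Send}. Place each $F_u$ on $\{q:u\in L_q\}$. List $G_1$ and $G_2$, by a fixed rule, so that \emph{both lists begin with $G_1\cap G_2$ in the same order}, and place both lists on $\{q:L_q=\emptyset\}$. Each layer sends the sum of the distinct packets placed on it, or $0$ if there are none.

\item {\bf Update}. A key placed by $G_u$ on a layer $q\le N_u$ leaves $G_u$. A fresh packet placed on a layer $q\le M$ leaves its fresh queue, and there are two cases for such a layer.
\begin{enumerate}
\item[(a)] It carried one packet, belonging to user $u$. If $q\le N_u$, the packet is delivered. Otherwise it enters $G_u$.
\item[(b)] It carried packets $a_1$ and $a_2$ of users 1 and 2. Let $v$ be the smallest index with $q\le N_v$. Then $a_{\bar v}$ enters both $G_1$ and $G_2$.
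\end{enumerate}
\end{enumerate}

\begin{theorem}[Achievable rates]
\label{thm:cap}
For two users, any number of layers and any finite alphabet, $(\alpha R_1,\alpha R_2)$ is achievable whenever $(R_1,R_2)\in\Rc$ and $0<\alpha<1$. Hence $\Rc\subseteq\mathcal C$.
\end{theorem}

\paragraph*{Analysis of the Protocol}
We first check that a user decodes one of its packets each time a key leaves its repair queue.

\begin{lemma}
\label{lem:decode}
After every slot, for each user $u$:
\begin{enumerate}
\item[(i)] user $u$ knows every key in $G_{\bar u}\setminus G_u$;
\item[(ii)] the undelivered packets of user $u$ outside $F_u$ are matched one-to-one with the keys in $G_u$, and user $u$ can compute each of them from its key.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Both claims hold initially. Suppose user $u$ receives a layer on which $G_u$ placed a key. Since the two lists begin with their intersection, any other packet on that layer lies in $G_{\bar u}\setminus G_u$, and by~(i) the user can subtract it. So the user learns the key and decodes the matched packet. Removing the key from $G_u$ therefore preserves (i) and (ii).

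A new key has just left a fresh queue, so it differs from all other keys. In case~(a), a packet entering $G_u$ was received by user $\bar u$, as (i) requires, and it is its own key. In case~(b), the key $a_{\bar v}$ enters both queues, so (i) is unaffected. It is the packet that user $\bar v$ wants, and user $v$, who holds $a_1+a_2$, obtains $a_v$ from it.
\end{IEEEproof}

From now on only the lengths $f_{u,t}=|F_u|$ and $g_{u,t}=|G_u|$ at the end of slot $t$ matter. In each slot define
\[
S_u=|\{q\le M: u\in L_q\}|,\qquad
T_u=|\{q\le N_u:\bar u\notin L_q\}|,\qquad
D_u=|\{q\le N_u: L_q=\emptyset\}|.
\]
These counts depend only on the labels and the state, so they are i.i.d.\ over time. By~\eqref{eq:R},
\begin{equation}
\E[S_u]=\theta R_u,\qquad \E[T_u]=\sum_qp_{u,q}(1-\theta x_{\bar u,q})\ge R_u .
\label{eq:means}
\end{equation}
Let $J_u\le\Qsf$ be the number of keys that enter $G_u$ in the slot. Lists are placed from the smallest layer upward and the received layers form an initial segment, so
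\begin{equation}
f_{u,t}=[f_{u,t-1}+A_{u,t}-S_{u,t}]^+,\qquad
g_{u,t}=[g_{u,t-1}-D_{u,t}]^++J_{u,t}.
\label{eq:rec}
\end{equation}
Only the $S_u$ layers with $q\le M$ and $u\in L_q$ can add a key to $G_u$. Among them, the $T_u-D_u$ layers with $q\le N_u$ and $L_q=\{u\}$ never do. Thus
\begin{equation}
J_u-D_u\le S_u-T_u,\qquad\text{and so}\qquad
g_{u,t}\le\max\big(g_{u,t-1}+S_{u,t}-T_{u,t},\ \Qsf\big).
\label{eq:g}
\end{equation}
Both queues are now covered by Lindley's bound.

\begin{lemma}
\label{lem:walk}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and integrable with negative mean, and let $c$ be a constant. There is a function $\delta$, depending only on $c$ and the law of $\xi_1$, with $\delta(y)\to0$ as $y\to\infty$ and the following property. If $w_0\le c$ and $w_t\le\max(w_{t-1}+\xi_t,c)$ for all $t\ge1$, then $\Pr[w_t>y]\le\delta(y)$ for all $t$ and $y$.
\end{lemma}

\begin{IEEEproof}
By induction, $w_t\le c+\max_{0\le j\le t}\sum_{i=t-j+1}^{t}\xi_i$. Reversing the order of $\xi_1,\dots,\xi_t$ shows that we may take $\delta(y)=\Pr[c+\sup_{j\ge0}\sum_{i=1}^j\xi_i>y]$. The supremum is almost surely finite by the strong law of large numbers.
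\end{IEEEproof}

A user with $R_u=0$ has no packets and its queues stay empty, so we disregard such a user. If $R_u>0$, then $\E[S_u-T_u]<0$ by~\eqref{eq:means}. Hence~\eqref{eq:g} and Lemma~\ref{lem:walk} show that
\begin{equation}
g_{u,t}\text{ is bounded in probability, uniformly in $t$ and in the traffic offered to $F_1,F_2$.}
\label{eq:tight}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
Start with $\lceil n\alpha R_u\rceil$ packets in $F_u$, admit no arrivals, and let $m=\lfloor\theta n\rfloor$. Since $\frac1n\sum_{t\le m}S_{u,t}\to\theta^2R_u>\alpha R_u$, the queue $F_u$ is empty after slot $m$ with probability tending to one. On this event no further key enters $G_u$, and
\[
g_{u,n}=\Big[g_{u,m}-\sum_{m<t\le n}D_{u,t}\Big]^+ .
\]
The sum grows linearly in $n$, because $\E[D_u]\ge\E[T_u-S_u]>0$ by~\eqref{eq:g}. By~\eqref{eq:tight}, $g_{u,n}=0$ with probability tending to one. When all queues are empty, both messages have been decoded, by Lemma~\ref{lem:decode}.

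Finally, for each $n$ fix a label sequence whose failure probability is at most the average. The code is then deterministic, and the users can work out every placement from the channel states.
\end{IEEEproof}

\section{Stability Region}
\label{sec:stab}

We now run the same protocol with random arrivals.

\begin{theorem}[Stable arrival rates]
\label{thm:stab}
Consider two users, any number of layers and any finite alphabet, with free packet identification. If $(R_1,R_2)\in\Rc$ and $0<\alpha<1$, the protocol is stable for all i.i.d.\ arrivals of mean $(\alpha R_1,\alpha R_2)$. Hence $\Rc\subseteq\mathcal S$.
\end{theorem}

\begin{IEEEproof}
Let $V_t=(f_{1,t},f_{2,t},g_{1,t},g_{2,t})$. Since $\E[A_u-S_u]=(\alpha-\theta)R_u<0$, Lemma~\ref{lem:walk} applies to $f_{u,t}$. Together with~\eqref{eq:tight}, this shows that $V_t$ is bounded in probability.

For convergence we use monotonicity. Fix the arrivals, labels and state of slot $t$. Then $J_u$ counts the layers $q\le M$ that carry a packet of $F_u$ and that either satisfy $q>N_u$ or also carry a packet of $F_{\bar u}$. This count is determined by the lengths of the fresh queues, and cannot decrease when they grow. So~\eqref{eq:rec} reads $V_t=\Phi_t(V_{t-1})$, where the $\Phi_t$ are i.i.d.\ random maps of $\mathbb Z_+^4$ that preserve the coordinatewise order. It follows that $V_t=\Phi_t\circ\dots\circ\Phi_1(0)$ has the same law as
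\[
\widetilde V_t=\Phi_1\circ\dots\circ\Phi_t(0).
\]
The sequence $\widetilde V_t$ is nondecreasing, since $\Phi_{t+1}(0)\ge0$. Being bounded in probability, it has an almost surely finite limit. Therefore $V_t$ converges in distribution. So does the pair of backlogs, because $B_{u,t}=f_{u,t}+g_{u,t}$ by Lemma~\ref{lem:decode}.\footnote{No other decoder would give a smaller backlog. A packet counted here occurs either in no symbol received by its user, or in exactly one, where it is added to a packet that occurs in no other such symbol.}
\end{IEEEproof}

\section{Optimality Conditions}
\label{sec:opt}

We now recall the regions of~\cite{LTDS}. Their formulas presuppose $p_q>0$ and $\E[N_u]>0$, and we assume this whenever we refer to them. With the total time scaled to one, the region $\mathcal C^{\rm in}$ of~\cite[Theorem~2]{LTDS} consists of the pairs $R_u=\sum_qk_{u,q}$, with $k_{u,q}\ge0$, such that
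\begin{equation}
\tau+\max_{u\in[2]}\frac1{\E[N_u]}
\Big[\sum_q\Big(k_{u,q}\Big(1-\frac{p_{u,q}}{p_q}\Big)-(\tau-\tau_q)p_{u,q}\Big)\Big]^+\le1,
\label{eq:Cin}
\end{equation}
where $\tau_q=(k_{1,q}+k_{2,q})/p_q$ and $\tau=\max_q\tau_q$. The region $\mathcal S^{\rm in}$ of~\cite[Theorem~3]{LTDS} consists of the pairs $\lambda_u=\sum_q\lambda_{u,q}$, with $\lambda_{u,q}\ge0$, such that for all $q$ and $u$
\begin{equation}
\lambda_{1,q}+\lambda_{2,q}<p_q,\qquad
\lambda_u+\sum_q\frac{p_{u,q}}{p_q}\lambda_{\bar u,q}<\E[N_u].
\label{eq:Sin}
\end{equation}
Let $\Rin\subseteq\Rc$ be defined by~\eqref{eq:R} together with the extra constraints
\begin{equation}
x_{1,q}+x_{2,q}\le1,\qquad q\in[\Qsf].
\label{eq:extra}
\end{equation}

\begin{lemma}
\label{lem:old}
Both $\mathcal C^{\rm in}$ and the closure of $\mathcal S^{\rm in}$ equal $\Rin$.
\end{lemma}

\begin{IEEEproof}
Substitute $k_{u,q}=p_qx_{u,q}$ and use $\E[N_u]=\sum_qp_{u,q}$. Then $\tau_q=x_{1,q}+x_{2,q}$, and the sum inside the brackets of~\eqref{eq:Cin} is $R_u+\sum_qp_{u,q}x_{\bar u,q}-\tau\E[N_u]$. So~\eqref{eq:Cin} says that $\tau\le1$ and that $R_u+\sum_qp_{u,q}x_{\bar u,q}\le\E[N_u]$ for both $u$. These are~\eqref{eq:extra} and~\eqref{eq:R}. Substituting $\lambda_{u,q}=p_qx_{u,q}$ in~\eqref{eq:Sin} gives the strict forms of the same inequalities, and multiplying all $x_{u,q}$ by a factor below one makes the weak forms strict.
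\end{IEEEproof}

Theorems~\ref{thm:cap} and~\ref{thm:stab} thus give
\[
\mathcal C^{\rm in}\subseteq\mathcal C\qquad\text{and}\qquad\mathcal S^{\rm in}\subseteq\mathcal S,
\]
which is the main result of~\cite{LTDS}. Moreover, every point of $\mathcal S^{\rm in}$ is itself stabilized, since the strict inequalities~\eqref{eq:Sin} survive a slight scaling up.

The next theorem records when the bounds are tight.

\begin{theorem}[Optimality]
\label{thm:opt}
For every two-user LPE-BC with COF in the model of Section~\ref{sec:model}, $\mathcal C=\mathcal S=\Rc$. If all $p_q>0$, then also $\Rin=\Rc$ under either of the following conditions:
\begin{enumerate}
\item[(A)] the layers can be listed so that $p_{2,q}/p_q$ is nondecreasing and $p_{1,q}/p_q$ is nonincreasing;
\item[(B)] $\Qsf=2$, $p_{1,1}=p_{2,1}$, $p_{1,2}=p_{2,2}=p_2$, and $p_1-p_{1,1}\ge2p_2$.
\end{enumerate}
\end{theorem}

The first assertion combines Theorems~\ref{thm:outer}--\ref{thm:stab}. The second is proved in Appendix~\ref{app:opt}. Condition~(B) is condition~(C1) of~\cite[Theorem~4]{LTDS}, and for two layers (A) is condition~(C3) there. That theorem therefore follows, without its condition~(C2).

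{\it Intuition}: Under~\eqref{eq:extra} the events $1\in L_q$ and $2\in L_q$ can be made disjoint. Our analysis uses only their separate probabilities, so it still applies, and case~(b) of the protocol never occurs. Conditions (A) and (B) describe channels on which nothing is lost in this way.

\section{Numerical Evaluations}
\label{sec:num}

\subsection{Example 1 (the inclusion $\Rin\subseteq\Rc$ can be strict)}

Let $(N_1,N_2)$ be $(2,1)$ or $(1,2)$ with equal probability. Then $p_1=p_2=p_{u,1}=1$ and $p_{u,2}=1/2$. Taking $x_{u,1}=0$ and $x_{u,2}=1$ gives $(1,1)\in\Rc$: layer~2 carries sums of fresh packets and layer~1 carries their keys. In $\Rin$, a sum rate of $2$ would force equality in~\eqref{eq:extra} on both layers. Adding the two inequalities~\eqref{eq:R} would then give $2\le3/2$. Hence $(1,1)\notin\Rin$.

\subsection{Example 2 (the correlated channel of~\cite[Section~VI-B]{LTDS})}

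For this channel $(p_{1,1},p_{1,2})=(0.6739,0.1783)$, $(p_{2,1},p_{2,2})=(0.7585,0.2163)$ and $(p_1,p_2)=(0.9503,0.3326)$. The outer bound has a corner near $(0.423,0.686)$ that the inner bound of~\cite{LTDS} misses. It is obtained from~\eqref{eq:R} with $x_{1,2}=x_{2,2}=1$, $x_{1,1}\approx0.095$ and $x_{2,1}\approx0.372$. The gap arises because both users do best to send fresh packets on layer~2 all the time, which~\eqref{eq:extra} forbids.

\section{Conclusions}
\label{sec:concl}

For the two-user LPE-BC with COF, achievability and stability both reduce to the inequalities $\alpha R_u<\E[S_u]<\E[T_u]$, one for each queue of user $u$. This proves the inner bounds of~\cite{LTDS} and extends them to the outer bound. The argument depends on the fact that a key needed by only one user is known to the other. It gives no achievability result for three or more users.

\appendices

\section{Proof of Theorem~\ref{thm:outer}}
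\label{app:outer}

\subsection{Aim}

We carry out the usual degraded-channel converse~\cite{EG,OL} one layer at a time. Logarithms are to base $|\mathcal X|$, and all entropies are conditioned on the protocol's random numbers and the arrival counts, if any. Let $Z_{k,t}=(\mathbf N_t,Y_{1,t},\dots,Y_{k,t})$. The argument needs only independent messages $W_1,\dots,W_{\Ksf}$ with
\begin{equation}
H(W_k)=nR_k+o(n),\qquad H(W_k\mid Z_k^n)=o(n).
\label{eq:fano}
\end{equation}

\subsection{Proof}

For achievable rates, \eqref{eq:fano} is Fano's inequality. For a stable system with arrival rates $R_k$, let $W_k$ be the first $\lfloor nR_k\rfloor$ packets of user $k$, and let $U_k$ of them be undelivered after slot $n$. Then
\[
U_k\le B_{k,n}+\Big[nR_k-\sum_{t\le n}A_{k,t}\Big]^+,
\]
so the bounded variable $U_k/n$ tends to zero in probability. Hence $H(W_k\mid Z_k^n)\le\E[U_k]=o(n)$, and~\eqref{eq:fano} holds again.

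Write $X_t^{q-1}=(X_{1,t},\dots,X_{q-1,t})$, and define $h_{0,q}=1$ and
\[
h_{k,q}=\frac1n\sum_{t=1}^nH(X_{q,t}\mid X_t^{q-1},W^k,Z_k^{t-1}).
\]
Conditioning reduces entropy, so $1=h_{0,q}\ge h_{1,q}\ge\dots\ge h_{\Ksf,q}\ge0$. Let $P_{k,q}=\Pr[\max(N_1,\dots,N_k)\ge q]$. The state $\mathbf N_t$ is independent of the messages, the past and the current input taken together. The chain rule therefore gives
\begin{align*}
nR_k-o(n)&\le I(W_k;Z_k^n\mid W^{k-1})\\
&=\sum_{t=1}^n\sum_qP_{k,q}\,I(W_k;X_{q,t}\mid X_t^{q-1},W^{k-1},Z_k^{t-1})\\
&\le n\sum_qP_{k,q}\,(h_{k-1,q}-h_{k,q}).
\end{align*}
For each $q$ the differences $h_{k-1,q}-h_{k,q}$ are nonnegative and sum to at most one. Multiplying by $\omega_k/n$, summing over $k$ and letting $n\to\infty$ yields~\eqref{eq:outer}, which passes to closed convex hulls.

Now let $\Ksf=2$ and take the users in the order $(\bar u,u)$. The right side of~\eqref{eq:outer} is $\sum_q\max(\omega_{\bar u}p_{\bar u,q},\omega_up_q)$. This is the maximum of $\omega_1R_1+\omega_2R_2$ over
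\[
\mathcal P_u=\Big\{R\in\mathbb R_+^2:\ R_u\le\sum_qp_qx_{u,q},\ \ R_{\bar u}\le\sum_qp_{\bar u,q}(1-x_{u,q})\ \text{ for some }x_{u,q}\in[0,1]\Big\}.
\]
The set $\mathcal P_u$ is compact, convex, and closed under decreasing a coordinate within $\mathbb R_+^2$, so these inequalities describe it exactly. Lowering the $x_{u,q}$ turns its first constraint into an equality and preserves its second. Thus $\mathcal P_1\cap\mathcal P_2=\Rc$. \hfill$\blacksquare$

\section{Proof of the Conditions in Theorem~\ref{thm:opt}}
\label{app:opt}

\subsection{Aim}

Given $(R_1,R_2)\in\Rc$, we look for a solution of~\eqref{eq:R} that satisfies~\eqref{eq:extra}. In any solution we may replace $(x_{u,q})_q$ by a minimizer of $\sum_qp_{\bar u,q}x_{u,q}$ subject to $\sum_qp_qx_{u,q}=R_u$. Regard layer $q$ as a bin of size $p_q$. A minimizer is found by pouring the amount $R_u$ into the bins in nondecreasing order of the unit cost $p_{\bar u,q}/p_q$, with ties broken at will. We show that the two users together overfill no bin.

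\subsection{Proof}

Under (A) the users fill the same list of bins from opposite ends. By~\eqref{eq:R},
\[
R_1+R_2\le\sum_q\big(p_qx_{1,q}+p_{2,q}(1-x_{1,q})\big)\le\sum_qp_q,
\]
so no bin overflows.

Under (B) put $\rho=p_{1,1}/p_1\le1$. Both users have unit costs $\rho$ and $1$ on layers 1 and 2, so both start with layer~1. Since $p_{u,q}\ge\rho p_q$, \eqref{eq:R} gives $R_u+\rho R_{\bar u}\le\rho p_1+p_2$. Adding these two inequalities and using $2p_2\le(1-\rho)p_1$, we get
\[
(1+\rho)(R_1+R_2)\le2\rho p_1+2p_2\le(1+\rho)p_1 .
\]
Both amounts therefore fit together in layer~1. \hfill$\blacksquare$

\end{document}
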